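# Dimension-Free Invalidation Costs for Linear Learners under Hidden-State and Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels a teacher needs to show that a feature set is insufficient for a linear learner. With $d$ features the worst case is $d+2$, and Meek, Simard and Zhu suspected that far fewer typically suffice. We prove bounds independent of $d$ when every linear classifier has error at least $\varepsilon$ under a distribution of one of two kinds.

If the nonzero features of an object lie among $k$ words, emitted independently by hidden states that take $t$ values, then $\tilde O(k^5t/\varepsilon)$ labels suffice, whatever the labels and real feature values. For fixed $k\ge2$ and sufficiently small $\varepsilon t$, this is optimal up to logarithmic factors. If the features encode independent Boolean or categorical attributes, then $\mathrm{poly}(1/\varepsilon)$ labels suffice, whatever the number of attributes, their ranges and their biases. Neither bound assumes a margin. We also prove a dimension-free Helly theorem for convex constraints on $k$ coordinates drawn from a hidden-state model.

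## 1 Introduction

In interactive machine learning, a teacher must repeatedly decide whether the learner needs more labels or a new feature. Under the Error-Driven-Featuring pattern of Meek, Simard and Zhu (2016), a feature is added only when the learner fails to fit its training set. Such a training set is an *invalidation set*. Its size measures both the labeling effort and the number of examples the teacher must inspect to see what is missing.

For a linear learner with $d$ features, Kirchberger's theorem gives an invalidation set of size at most $d+2$, and this is tight. The bound is of little use when the features are the words of a language or the items in a catalog. Meek et al. suspected that the cost is typically much smaller. In this paper we make that suspicion precise and prove it for two families of distributions. As in their work, we consider an ideal teacher, so our results concern the existence of small invalidation sets.

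The first family contains mixtures of unigrams, topic models and hidden Markov models, for documents of bounded length. The model governs only *which* features may be nonzero. Their values and the labels are arbitrary. We show that the size of the vocabulary is irrelevant. For documents of fixed length, the cost is at most the number of hidden states divided by the best linear error, up to logarithmic factors. We give a matching lower bound for small errors.

The second family consists of all product distributions on Boolean or categorical attributes. An object may now have any number of nonzero features, and common and arbitrarily rare features may be mixed. Here the cost is bounded by a polynomial in the inverse error alone.

Both results rest on a statement about linear programming. A sparse system of inequalities that is far from feasible, and whose supports follow a hidden-state model, has a small infeasible subsystem. We extend this statement to arbitrary convex constraints, and we use our bounds to limit the additional labeling effort of Error-Driven-Featuring.

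## 2 Related Work

Invalidation sets were studied by Meek (2016) and Meek et al. (2016). Their worst-case size is closely related to certificate size (Hellerstein et al. 1996) and the dual Helly number (Bousquet et al. 2020). For linear classifiers these worst-case quantities grow with the dimension. Adiprasito et al. (2020) prove Helly and Carathéodory theorems without dimension, but their conclusions are approximate in Euclidean distance. Our invalidation sets are exactly non-separable.

The closest body of work is property testing of dense constraint satisfaction problems (Goldreich, Goldwasser and Ron 1998; Alon and Shapira 2003; Blais and Seth 2024). The bounds there depend on the size of a finite alphabet, whereas our variables are real and our coefficients have unlimited precision. For the special inequalities $\theta_u<\theta_v$, an infeasible subsystem contains a directed cycle. Bender and Ron (2002) find one by sampling, and Fox, Keevash and Sudakov (2010) obtain one of length $O(\varepsilon^{-1/2})$. We show that the exponent for general inequalities is $1$. The hypergraph Moore bound (Guruswami, Kothari and Manohar 2022) gives short dependencies modulo two among sparse vectors. Infeasibility instead requires a real dependency with prescribed signs.

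Matulef et al. (2010) test linear threshold functions under the uniform and Gaussian distributions with $\mathrm{poly}(1/\varepsilon)$ queries. Their tests have two-sided error and do not produce invalidation sets. For unrestricted distributions, testing requires nearly $d$ queries (Chen and Patel 2022).

Our proofs borrow several ideas. Predicting the best value of a variable from a small sample comes from Goldreich et al. (1998). Lemma 1 is a variant of the bounds of Srebro, Sridharan and Tewari (2010), proved by the method of Liang, Rakhlin and Sridharan (2015). Duality followed by sampling appears in Alon and Kleitman (1992) and Moran and Yehudayoff (2016). Lemma 4 is a replacement argument in the style of Mossel, O'Donnell and Oleszkiewicz (2010), and uses noise sensitivity as in Blais, O'Donnell and Wimmer (2010). The separate treatment of rare influential values in Lemma 3 is in the spirit of Keevash et al. (2024).

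## 3 Features, Labels and Sources of Objects

In this section we define the invalidation cost and our two kinds of distribution.

Let $X$ be a finite set of objects and $c^*:X\to\{-1,1\}$ the target classification function. A feature set $F$ of size $d$ maps each object $x$ to $F(x)\in\mathbb R^d$. The linear classifier $(\theta,b)$ is *correct* on $x$ if $c^*(x)(\theta\cdot F(x)+b)>0$. An *invalidation set* is a set of objects on which no linear classifier is everywhere correct. The *invalidation cost* of $F$ is the size of the smallest one.

A *source* is a random draw that returns an object of $X$ or returns nothing. The *error* of a classifier is the probability that an object is returned and the classifier is not correct on it. Allowing empty draws lets $X$ be an arbitrary part of what a model can generate. Throughout, $0<\varepsilon\le1/2$.

A *$t$-state model of length $k$* consists of distributions $p_1,\dots,p_t$ on $[d]$ and an arbitrary distribution of a hidden sequence $h\in[t]^k$. Given $h$, the *words* $w_1,\dots,w_k$ are independent, with $w_j\sim p_{h_j}$. A *hidden-state source* draws $(h,w)$ and then, by an arbitrary randomized rule, returns nothing or an object whose nonzero features are among $w_1,\dots,w_k$. In a topic model, for instance, $h_j$ is the topic of the $j$th word.

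For the second kind of source, each object has attributes $\omega_1,\dots,\omega_m$ with finite ranges. Each attribute is represented in $F$ by the indicators of its values, or by a single bit if it is Boolean. A *product source* draws the attributes independently, each from an arbitrary distribution, and then returns nothing or an object with those attributes.

## 4 Bounding Invalidation Costs and Teaching Costs

In this section we state our bounds. Table 1 summarizes them, and the proofs are in the Appendix. All implied constants are absolute.

| Setting | Upper bound | Worst-case lower bound |
|---|---|---|
| No assumption (Meek et al. 2016) | $d+2$ | $d+2$ |
| Hidden-state source, error $\ge\varepsilon$ | $\tilde O(k^5t/\varepsilon)$ | $\Omega(t/\varepsilon)$ |
| Hidden-state model, failure on a fraction $\ge\varepsilon$ of word sequences | $\tilde O(k^{14}t^2/\varepsilon^2)$ | $\Omega(t/\varepsilon)$ |
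| Product source, error $\ge\varepsilon$ | $\varepsilon^{-O(1)}$ | $\Omega(\varepsilon^{-1/2})$ |

Table 1: Bounds on the invalidation cost. The new lower bounds hold for sufficiently small $\varepsilon t$ and $\varepsilon$, respectively.

### 4.1 Bounding Optimal Invalidation Costs

Our main result is the following.

**Proposition 1.** *Suppose that every linear classifier has error at least $\varepsilon$ under a hidden-state source with $t$ states and length $k$. Then the invalidation cost is*
$$O\!\left(\frac{k^5t}{\varepsilon}\log^4\frac{2kt}{\varepsilon}\right).$$

The case $t=1$ has a purely combinatorial consequence. Suppose the feature vectors have distinct nonempty supports of size at most $k$, and every linear classifier makes at least $M\ge1$ mistakes. Drawing the words uniformly shows that the invalidation cost is $\tilde O(k^5d^k/M)$.

A teacher who wants an exactly correct classifier may not wish to discount rare feature values. Say that a classifier *fails on* $w$ if it is incorrect on at least one object whose nonzero features are among the words of $w$. The classifiers that do not fail on $w$ form a convex set of unbounded complexity. The next proposition handles all such sets.

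**Proposition 2.** *Let $w$ be drawn from a $t$-state model of length $k$. For each $w$, let $C_w\subseteq\mathbb R^d$ be a convex set, membership in which depends only on the coordinates $w_1,\dots,w_k$. Suppose that $\Pr[\theta\notin C_w]\ge\varepsilon$ for every $\theta$. Then there is a set $R$ of*
$$O\!\left(\frac{k^{14}t^2}{\varepsilon^2}\log^8\frac{2kt}{\varepsilon}\right)$$
*coordinates such that the sets $C_w$ with $w\in R^k$ have no common point. The same bound holds for the invalidation cost if every linear classifier fails on $w$ with probability at least $\varepsilon$.*

Convexity is needed, even for two uniform words. Fix $K\ge2$ and give each $K$-subset of $[d]$ its own real code. Let $C_{(u,v)}$ require that $\theta_u=\theta_v$ be the code of a set containing $u$ and $v$. The constraints on any $K$ coordinates are satisfiable, yet no $\theta$ satisfies more than a fraction $K/d$ of all the constraints.

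For product sources we remove the dependence on sparsity altogether.

**Proposition 3.** *There is an absolute constant $C$ such that, if every linear classifier has error at least $\varepsilon$ under a product source, then the invalidation cost is at most $\varepsilon^{-C}$.*

The following proposition shows that Proposition 1 is nearly tight for fixed $k\ge 2$, and that Proposition 3 needs a polynomial dependence on $1/\varepsilon$.

**Proposition 4.** *There is an absolute constant $c_0>0$ for which the following hold.*

*(a) If $\varepsilon t\le c_0$, there is a hidden-state source with $t$ states and length $2$ for which every linear classifier has error at least $\varepsilon$ and the invalidation cost is at least $c_0t/\varepsilon$.*

*(b) If $\varepsilon\le c_0$, there is a product source on Boolean attributes for which every linear classifier has error at least $\varepsilon$ and the invalidation cost is at least $c_0/\sqrt\varepsilon$.*

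We do not determine the optimal powers of $k$, or the optimal powers of $1/\varepsilon$ in Propositions 2 and 3. The exponent $C$ given by our proof is large.

### 4.2 Bounding Teaching Costs

We now consider the two protocols of Meek et al. with their maximum-margin learner. Features are added one at a time along a lattice of feature sets, until the learner is correct on all of $X$. Open-Featuring allows a feature to be added at any time. Error-Driven-Featuring adds features exactly when the training set is an invalidation set. For a minimal sufficient feature set $F$, their bounds on the labeling cost are $|F|+1$ and $2(|F|+1)$, respectively. Under our hypotheses the gap does not grow with $|F|$.

**Proposition 5.** *Let $F$ be a minimal sufficient feature set, and let $F'\subset F$ be a feature set in the lattice with $|F'|=|F|-1$. Suppose that $F'$ satisfies the hypothesis of Proposition 1, 2 or 3, and let $K$ be the resulting bound on its invalidation cost. Then an optimal teacher using Error-Driven-Featuring needs at most $|F|+1+K$ labels.*

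## 5 Appendix

We write $a\lesssim b$ for $a=O(b)$. Besides Helly's theorem and the minimax theorem, we use four published results.

**(K)** (Kirchberger 1903.) A finite labeled set in $\mathbb R^m$ that is not strictly linearly separable has a non-separable subset of size at most $m+2$.

**(VC)** (Vapnik and Chervonenkis; see Boucheron et al. 2005, Theorem 5.1.) Suppose a family of events cuts out at most $S$ subsets from any $2s$ points. Let $\hat P$ be the empirical measure of $s$ independent draws from $P$. With probability at least $1-8Se^{-s\alpha^2/4}$, every event $A$ in the family satisfies $|P(A)^{1/2}-\hat P(A)^{1/2}|\le\alpha$.

**(E)** (Esseen 1968, with the weak symmetrization inequality.) If $Z_1,\dots,Z_r$ are independent with median $0$, then for all real $c$ and all $z\ge1$,
$$\Pr\Big[\big|c+\sum_jZ_j\big|\le z\Big]\lesssim z\Big(\sum_j\mathbb E\min(1,Z_j^2)\Big)^{-1/2}.$$

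**(P)** (Peres 2004.) If each bit of a uniform input is flipped independently with probability $\eta\le1/2$, a linear threshold function changes its value with probability $O(\sqrt\eta)$.

### 5.1 Hidden-State Sources

**Lemma 1.** *Let $\mathcal G$ be a family of functions from a finite set to $[0,1]$, and let $n\ge2$ and $H\ge1$. Suppose that for any $n$ points and any $\alpha\in[1/(2n),1/2]$, the restrictions of the functions $\sqrt\Phi$, $\Phi\in\mathcal G$, have an $\alpha$-cover in the maximum norm of size at most $e^{H/\alpha^2}$. Then for i.i.d. points $v,v_1,\dots,v_n$ and $0<\gamma\le1$,*
$$\mathbb E\sup_{\Phi\in\mathcal G}\Big[(1-\gamma)\,\mathbb E\Phi(v)-\frac{1+\gamma}n\sum_i\Phi(v_i)\Big]\lesssim\frac{H\log^2n}{\gamma n}.$$

**Proof.** Symmetrizing with an independent sample and uniform signs $\xi_i$ bounds the left side by $\frac2n\mathbb E\sup_\Phi\sum_i(\xi_i-\gamma)\Phi(v_i)$.

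Fix the points. Put $u_i=\sqrt{\Phi(v_i)}$, $J=\lceil\log_2n\rceil$ and $\alpha_m=2^{-m}$. Let $u^0=0$. For $1\le m\le J$, obtain $u^m$ from a nearest element of the $\alpha_m$-cover by subtracting $\alpha_m$ from each coordinate and taking positive parts. Then $u-2\alpha_m\le u^m\le u$.

The vector $\Delta^m=(u^m)^2-(u^{m-1})^2$ takes at most $e^{2H/\alpha_m^2}$ values and satisfies $|\Delta^m_i|\le8\alpha_mu_i$. Also $0\le u_i^2-(u_i^J)^2\le4/n$. With $c_m=\gamma/(64J\alpha_m^2)$, it follows that
$$\sum_i(\xi_i-\gamma)u_i^2\le4+\sum_{m=1}^J\big(\xi\cdot\Delta^m-c_m\|\Delta^m\|_2^2\big).$$
For a fixed vector $\Delta$ and $c>0$, we have $\mathbb E\exp(2c(\xi\cdot\Delta-c\|\Delta\|_2^2))\le1$. The expected maximum of the $m$th summand is therefore at most $H/(c_m\alpha_m^2)=64JH/\gamma$. Summing over $m$ proves the lemma. ∎

**Lemma 2.** *Let $(h,w)$ be drawn from a $t$-state model of length $k$. Let $\Gamma$ be a random constraint with finitely many possible values and an arbitrary law given $(h,w)$. Assume that $\Gamma$ is a conjunction of at most $B$ affine inequalities, strict or not, in $\theta_{w_1},\dots,\theta_{w_k}$. Suppose every $\theta\in\mathbb R^d$ violates $\Gamma$ with probability at least $\varepsilon$. Then there is a set $R$ with*
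$$|R|\lesssim k^5t\varepsilon^{-1}\log^4(2ktB/\varepsilon)$$
*such that the constraints occurring with positive probability together with some $w\in R^k$ have no common solution.*

**Proof.** We give each position its own copy of the variables, and then sample the vocabulary of one position at a time.

*Step 1: separating the positions.* Call a law of $(h,w,\Gamma)$ a *separated system* if:

- the words are independent given $h$;
- the conditional law of $w_j$ depends only on $j$ and $h_j$;
- $\Gamma$ constrains $\theta^1_{w_1},\dots,\theta^k_{w_k}$, where $\theta^1,\dots,\theta^k$ are distinct vectors of variables.

Its *value* is the least probability of violating $\Gamma$, over all assignments.

Write the linear part of each given inequality as $\sum_ja_j\theta_{w_j}$. Draw a uniform $\sigma\in\mathbb Z_k$ and replace this sum by $\sum_ja_j\theta^{j+\sigma}_{w_j}$. Rotating the positions by $\sigma$ gives a separated system. If all $k$ rotations of a constraint hold, then the average of $\theta^1,\dots,\theta^k$ satisfies the original constraint. The value is therefore at least $\varepsilon/k$.

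*Step 2: sampling one position.* Take any separated system and a position $j$. Draw $v_1,\dots,v_n$ independently from the law of $w_j$. Form a new system by choosing $i\in[n]$ uniformly and conditioning the old law on $w_j=v_i$. This multiplies the old probabilities by a function of $w_j$. The new system is thus separated, and its support is contained in the old support.

For an assignment $\vartheta$ to all vectors other than $\theta^j$, let
$$\Phi_\vartheta(v)=\min_{a\in\mathbb R}\Pr[\Gamma\text{ is violated by }\vartheta\text{ and }\theta^j_v=a\mid w_j=v].$$
The entries of $\theta^j$ can be optimized separately. Hence the old value is $\min_\vartheta\mathbb E\Phi_\vartheta(w_j)$ and the new value is $\min_\vartheta\frac1n\sum_i\Phi_\vartheta(v_i)$.

*Step 3: covering numbers.* We show that Lemma 1 applies to these functions with $H\lesssim kt\log^2(nB)$.

Let $z$ consist of a uniform random seed and, for each possible state $q$, an independent draw of $h$ and the words other than $w_j$, conditioned on $h_j=q$. Given $h_j$, those quantities are independent of $w_j$. We can therefore generate $\Gamma$ conditioned on $w_j=v$ as a function $\Gamma(v,z)$: the seed chooses $q$ from its law given $w_j=v$, and then chooses the constraint. Whatever $v$ is, $\Gamma(v,z)$ involves only $\theta^j_v$ and the at most $kt$ variables named in $z$.

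Fix points $v_1,\dots,v_n$ and $\alpha\in[1/(2n),1/2]$. Draw $s=\lceil C\alpha^{-2}\log n\rceil$ independent copies of $z$, with $C$ a large constant. Define $\hat\Phi_\vartheta$ like $\Phi_\vartheta$, using their empirical distribution.

For fixed $\vartheta$ and $v_i$, each constraint holds on an interval of values of $a$. Varying $a$ thus produces at most $8s+1$ patterns on $2s$ constraints. By (VC) and a union bound over $i$, each fixed $\vartheta$ satisfies
$$\max_i\big|\Phi_\vartheta(v_i)^{1/2}-\hat\Phi_\vartheta(v_i)^{1/2}\big|\le\alpha/4\tag{1}$$
with probability at least $1/2$.

Now fix the copies of $z$. For each $i$ there are at most $sB$ inequalities, each comparing an expression $ca+L(\vartheta)$ with $0$. The number $\hat\Phi_\vartheta(v_i)$ is determined by the signs of $L(\vartheta)$ for those with $c=0$, and by the order, including ties, of the numbers $-L(\vartheta)/c$ for the others. So the vector $(\hat\Phi_\vartheta(v_i))_i$ is determined by the signs of at most $n(sB)^2$ affine functions of at most $skt$ variables. Counting the faces of a hyperplane arrangement, it takes at most $(2n(sB)^2+1)^{skt}$ values.

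Take a maximal family of assignments whose vectors $(\Phi_\vartheta(v_i)^{1/2})_i$ are pairwise more than $\alpha$ apart. These vectors form an $\alpha$-cover. Some choice of the copies of $z$ satisfies (1) for at least half of the family, and those members have distinct empirical vectors. The logarithm of the size of the family is therefore $O(skt\log(nsB))=O(kt\alpha^{-2}\log^2(nB))$, as claimed.

*Step 4: sampling all positions.* Lemma 1 with $\gamma=1/(4k)$ gives
$$\mathbb E[\text{new value}]\ge\Big(1-\frac1{2k}\Big)(\text{old value})-O\Big(\frac{k^2t\log^4(nB)}n\Big).$$
Apply Step 2 to each position in turn. The expected final value is at least
$$\frac{\varepsilon}{2k}-O\Big(\frac{k^3t\log^4(nB)}n\Big),$$
which is positive for some $n\lesssim k^4t\varepsilon^{-1}\log^4(2ktB/\varepsilon)$.

Fix an outcome with positive value, and let $R$ consist of the at most $kn$ sampled words. If $\theta$ satisfied all the original constraints with $w\in R^k$, then $\theta^1=\dots=\theta^k=\theta$ would give value zero. ∎

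**Proof of Proposition 1.** Treat the bias as one more variable, emitted by one more state in one more position. Let $\Gamma$ say that the classifier is correct on the returned object, and let it be vacuous if nothing is returned. Lemma 2 with $B=1$ gives a set $R$ such that the objects whose nonzero features lie in $R$ are not separable. Their feature vectors lie in a space of dimension at most $|R|$. By (K), at most $|R|+2$ of them form an invalidation set. ∎

**Proof of Proposition 2.** Put $L=\log(2kt/\varepsilon)$ and
$$\eta=\frac{\varepsilon}{C_1k^9tL^4},\qquad m=\lceil C_2k\eta^{-1}\log(1/\eta)\rceil,\qquad K=C_3k^{14}t^2\varepsilon^{-2}L^8,$$
where the constants $C_2,C_1,C_3$ are chosen sufficiently large in that order.

Suppose, for a contradiction, that for every $R$ of size at most $K$ some $\theta^R$ lies in all $C_w$ with $w\in R^k$. Shrink $C_w$ to the set of $\theta$ whose restriction to the coordinates of $w$ is a convex combination of the restrictions of those $\theta^R$ with $w\in R^k$. The hypothesis and the supposition still hold. Each $C_w$ is now given by finitely many inequalities.

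Suppose an adversary selects at random one inequality for each $w$. By Lemma 2 with $B=1$ and the choice of $K$, some $\theta$ violates the selected inequality with probability less than $\varepsilon\eta/16$. There are finitely many patterns of violation, so the minimax theorem gives a finitely supported distribution $\nu$ with
$$\mathbb E_w\max_{I}\nu\{\theta:\theta\text{ violates }I\}\le\varepsilon\eta/16,$$
where $I$ ranges over the inequalities of $C_w$. The maximum is at most $\eta/4$ except with probability $\varepsilon/4$ over $w$.

Draw $m$ points from $\nu$. Apply (VC) to halfspaces in $k$ dimensions, with $S=(2m+1)^{k+1}$ and $\alpha=\sqrt\eta/4$. Its failure probability is at most $\varepsilon/4$. We can therefore fix the $m$ points so that, with probability at least $1-\varepsilon/2$ over $w$, every inequality of $C_w$ is violated by fewer than $\eta m$ of them. Call such $w$ *good*.

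Call a subfamily of the $m$ points *large* if it has more than $(1-\eta)m$ members. Let $P_w$ be the set of $\theta$ that lie, after restriction to the coordinates of $w$, in the convex hull of every large subfamily. Then $P_w\subseteq C_w$ for good $w$.

Each $P_w$ is given by at most $B=(2k+1)m^{k+1}$ inequalities. Indeed, for each affinely independent sequence of restricted points, choose at most $2k$ inequalities cutting out its affine hull. Choose one more that is strict at the last point and tight at the others. The convex hull of any subfamily is defined by some of these inequalities.

If $|R|+1\le1/\eta$, any $|R|+1$ large subfamilies share a member. By Helly's theorem in $\mathbb R^R$, the sets $P_w$ with $w\in R^k$ have a common point. The size bound of Lemma 2, for this $B$ and error $\varepsilon/2$, is
$$O\big(k^9t\varepsilon^{-1}(L+\log C_1)^4\big)\le1/\eta-1.$$
Hence some $\theta$ has $\Pr[\theta\notin P_w]<\varepsilon/2$. Then $\Pr[\theta\notin C_w]<\varepsilon$, a contradiction.

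For the invalidation cost, add the bias as in the previous proof, let $C_w$ be the set of classifiers that do not fail on $w$, and apply (K). ∎

### 5.2 Product Sources

We group the attributes into a bounded number of blocks and treat the value of each block as a word. The difficulty is to show that arbitrary functions of the blocks classify little better than sums of functions of single attributes.

We work on finite product probability spaces in which every point has positive probability. A function is *additive* if it is a sum of functions of single coordinates. We use the orthogonal Efron–Stein decomposition $f=\sum_Sf_S$, and write $P_1f=\sum_{|S|=1}f_S$.

**Lemma 3.** *Let $0<\tau\le1/2$, and let $g$ be a real function with $v=\mathbb E\min(1,g^2)\le\tau^5$. There are a random function $Y$ and a random additive function $A$, jointly independent of the input $x$, such that $\Pr[Y(x)\ne A(x)]\lesssim\tau v$ and the following holds. Let $0<\lambda\le1$, and let $\Psi:\mathbb R\to\mathbb R$ satisfy $|\Psi^{(i)}|\lesssim\lambda^i$ for $i=0,1,2,3$. Then $\Delta(x)=\Psi(g(x))-\mathbb E[\Psi(Y(x))\mid x]$ satisfies*
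$$|\mathbb E\Delta|\lesssim(\lambda^3+\tau^{1/8})v,\qquad\|P_1\Delta\|_2\lesssim(\lambda^2+\tau^{1/8})\sqrt v,\qquad\|\Delta\|_2\lesssim\sqrt v.$$

**Proof.** Let $J$ be the event $|g|>1$. Subtract $\mathbb E[g\mid J^c]$ from $g$, keeping $J$ fixed. This only translates $Y$, $A$ and $\Psi$. Put $s=g1_{J^c}$ and $a=1_J+s^2$. Then $a\le4$, $\mathbb Ea\le v$ and $\min(1,|g|)\le\sqrt a$.

*Construction.* Call a value of coordinate $i$ a *trigger* if $\mathbb E[a\mid x_i]\ge\tau$ at that value. By Markov's inequality, each coordinate is a trigger with probability at most $1/2$. Since $\sum_i\mathrm{Var}\,\mathbb E[a\mid x_i]\le\mathbb Ea^2\le4v$, Chebyshev's inequality bounds the expected number of triggers by $16v/\tau^2$. By independence, two or more triggers occur with probability $O(v^2/\tau^4)=O(\tau v)$.

Let $\mathcal T$ record which coordinates are triggers and their values. Let $W$ be the orthogonal projection onto the sums $\sum_i\eta_i(x_i)$ in which each $\eta_i$ has mean zero and vanishes on triggers. Conditioning on $\mathcal T$ acts on each coordinate separately, so for every $f$,
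$$Wf=P_1\big(f-\mathbb E[f\mid\mathcal T]\big),\qquad\mathbb E[Wf\mid\mathcal T]=0.\tag{2}$$

Put $\ell=Ws$ and $u=g-\ell$. Draw $x^0$ independently of $x$, with every coordinate conditioned not to be a trigger. Let $\tilde x$ agree with $x$ on the triggers of $x$ and with $x^0$ elsewhere. Given $x$, the point $\tilde x$ is a fresh draw from the conditional law given $\mathcal T$. Define $\tilde u=u(\tilde x)$ and
$$Y(x)=\tilde u+\ell(x).$$
If $x$ has at most one trigger, then $Y(x)$ equals the additive function
$$A(x)=\ell(x)+u(x^0)+\sum_i1[x_i\text{ is a trigger}]\big(u(x^0_{-i},x_i)-u(x^0)\big).$$
This proves the first assertion.

*Moment bounds.* If $|f|\lesssim\sqrt a$, then $Wf$ is a sum of independent centered terms, each bounded by $O(\sqrt\tau)$, with total variance $O(v)$. Hence
$$\|Wf\|_2\lesssim\sqrt v,\qquad\|Wf\|_4^4\lesssim v^2+\tau v\lesssim\tau v.\tag{3}$$
In particular (3) holds for $\ell$. If $|f|\lesssim1_J$, Hölder's inequality gives
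$$\|Wf\|_2^2=\mathbb E[f\,Wf]\le\|f\|_{4/3}\|Wf\|_4\lesssim\tau^{1/4}v.\tag{4}$$
Let $\rho$ be any of $\sqrt a$, $|\ell|$, $\min(1,|u|)$ and $\min(1,|\tilde u|)$. The last two have the same law, and $\min(1,|u|)\le\sqrt a+|\ell|$. Thus $\mathbb E\rho^2\lesssim v$ and $\mathbb E\rho^4\lesssim v$. By (3) and Cauchy–Schwarz,
$$\|\rho\ell\|_2\lesssim\tau^{1/4}\sqrt v,\qquad\mathbb E[\rho\ell^2]\lesssim\tau^{1/2}v.\tag{5}$$

For $\phi\in\{\Psi,\Psi'\}$, Taylor expansion of $\phi(g-\ell)$ gives
$$\phi(u)=\phi(0)+(\phi(g)-\phi(0))1_J+\phi'(0)(s-\ell)+O\big(\|\phi''\|_\infty s^2+\sqrt a\,|\ell|+\ell^2\big).$$
The projection $W$ annihilates constants and $s-\ell$. So (4) and (5) yield
$$\|W\phi(u)\|_2\lesssim(\|\phi''\|_\infty+\tau^{1/8})\sqrt v.\tag{6}$$

*The three estimates.* By (5), we have $\Psi(u+\ell)=\Psi(u)+\Psi'(0)\ell$ up to an error of $L^2$ norm $O(\tau^{1/4}\sqrt v)$. The same holds with $\tilde u$ in place of $u$. Up to such an error, therefore,
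$$\Delta=\Psi(u)-\mathbb E[\Psi(u)\mid\mathcal T].$$
The bound on $\|P_1\Delta\|_2$ follows from (2) and (6). The bound on $\|\Delta\|_2$ follows from $|\Psi(u)-\Psi(0)|\lesssim\min(1,|u|)$.

Expanding one order further and using (5),
$$\Psi(u+\ell)=\Psi(u)+\Psi'(u)\ell+\tfrac12\Psi''(0)\ell^2$$
up to an error of $L^1$ norm $O(\tau^{1/2}v)$, and likewise for $\tilde u$. We have $\mathbb E\Psi(u)=\mathbb E\Psi(\tilde u)$, and $\mathbb E[\Psi'(\tilde u)\ell]=0$ by (2). Finally, (6) gives
$$|\mathbb E[\Psi'(u)\ell]|\le\|W\Psi'(u)\|_2\|\ell\|_2\lesssim(\lambda^3+\tau^{1/8})v.$$
This proves the bound on $|\mathbb E\Delta|$. ∎

Given a partition of the coordinates into blocks, call a function *block-additive* if it is a sum of functions of single blocks.

**Lemma 4.** *Let $y$ be a function with values in $[-1,1]$, and let $0<\delta\le1/2$. There is a partition of the coordinates into $r=\delta^{-O(1)}$ blocks, some possibly empty, with the following property. For every nowhere-zero block-additive $G$ there is a nowhere-zero additive $A$ with*
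$$\mathbb E[y\operatorname{sgn}A]\ge\mathbb E[y\operatorname{sgn}G]-O(\delta).$$

**Proof.** Set
$$D=\lceil\delta^{-4}\rceil,\quad\Lambda=\delta^{-10},\quad\lambda=\delta^4,\quad\tau=\delta^{88},\quad r=\lceil\delta^{-1812}\rceil.$$

*The partition.* Assign the coordinates independently and uniformly to blocks $B_1,\dots,B_r$. Let $\tilde y$ be the sum of the $y_S$ for which $S$ meets at most $D$ blocks. Let $\beta$ be the sum of $\|\tilde y_S\|_2^2$ over sets $S$ with two elements in one block. A set contributing to $\beta$ has such a pair among its first $\min(|S|,D+1)$ elements, so $\mathbb E\beta\le D^2/r$.

Let $I_i=\sum_{S\ni i,\,|S|\le D}\|y_S\|_2^2$, so that $\sum_iI_i\le D$. The sum of $I_iI_{i'}$ over ordered pairs $i\ne i'$ in a common block has expectation at most $D^2/r$. Fix a partition for which this sum and $\beta$ are both at most $2D^2/r$.

In each nonempty block choose a *leader*, a coordinate with the largest $I_i$. The square of the total of $I_i$ over the other coordinates of $B_j$ is at most $\sum_{i\ne i'\in B_j}I_iI_{i'}$. Consequently, for every $j$,
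$$\sum_{S\text{ contains a non-leader of }B_j}\|\tilde y_S\|_2^2\le\beta+\sqrt{2D^2/r}\lesssim D/\sqrt r.\tag{7}$$

*Truncation.* Let $G'$ be block-additive. Take two independent inputs, and select one of them for each block by a uniform bit. Then $G'$ is affine in these bits. By (P), resampling each block with probability $1/D$ changes $\operatorname{sgn}G'$ with probability $O(D^{-1/2})$, where $\operatorname{sgn}0=1$. This resampling multiplies a component meeting $q$ blocks by $(1-1/D)^q$. So the components of $\operatorname{sgn}G'$ meeting more than $D$ blocks have total squared norm $O(D^{-1/2})$.

Let $\psi(z)=\mathbb E\operatorname{sgn}(z+Z/\lambda)$, where $Z$ is standard Gaussian. Then $|\psi^{(i)}|\lesssim\lambda^i$ for $i\le3$. By Cauchy–Schwarz and averaging over $Z$, every block-additive $G'$ satisfies
$$|\mathbb E[(y-\tilde y)\psi(G')]|\lesssim D^{-1/4}\le\delta.\tag{8}$$

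*The scale.* Write $G=c+\sum_jg_j$, where $g_j$ depends on $B_j$ and has median $0$. Let $v_j=\mathbb E\min(1,g_j^2)$. If possible, multiply $G$ by a positive number so that $\sum_jv_j=\Lambda$. Otherwise, by continuity, the sum is below $\Lambda$ at every scale, and we scale so that $|G|>\sqrt\Lambda$ everywhere. In both cases $\sum_jv_j\le\Lambda$ and $\Pr[|G|\le z]\lesssim z/\sqrt\Lambda$ for $z\ge1$, using (E) in the first case. Hence
$$\mathbb E|\operatorname{sgn}G-\psi(G)|\lesssim\frac1{\lambda\sqrt\Lambda}=\delta.\tag{9}$$

*Replacement.* Call block $j$ *light* if $v_j\le\tau^5$ and *heavy* otherwise. For a light block, let $Y_j$ be given by Lemma 3. For a heavy block, let $Y_j$ be $g_j$ with all non-leaders replaced by independent copies. Use independent randomness for different blocks.

Replace the $g_j$ by the $Y_j$ one at a time in $\mathbb E[\tilde y\,\psi(G)]$. At step $j$, condition on the coordinates and the randomness of all other blocks. The test function is then a translate $\Psi$ of $\psi$.

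For a heavy block, $\Psi(g_j)-\mathbb E[\Psi(Y_j)\mid x]$ is bounded and orthogonal to every function of the leader. By (7), the step changes the expectation by $O(D^{1/2}r^{-1/4})$. There are at most $\Lambda\tau^{-5}$ heavy blocks.

For a light block, let $\alpha_j$ and $\beta_j$ be the sums of $\|\tilde y_S\|_2^2$ over sets with $|S\cap B_j|=1$ and $|S\cap B_j|\ge2$, respectively. Split $\tilde y$ according to whether $|S\cap B_j|$ is $0$, $1$ or larger. Lemma 3 bounds the change by a constant times
$$(\lambda^3+\tau^{1/8})v_j+(\lambda^2+\tau^{1/8})\sqrt{v_j\alpha_j}+\sqrt{v_j\beta_j}.$$
Since $\sum_j\alpha_j\le D$ and $\sum_j\beta_j\le D\beta$, the total change is at most a constant times
$$\Lambda\tau^{-5}D^{1/2}r^{-1/4}+(\lambda^3+\tau^{1/8})\Lambda+(\lambda^2+\tau^{1/8})\sqrt{\Lambda D}+\sqrt{\Lambda D^3/r}\lesssim\delta.$$

The function $Y=c+\sum_jY_j$ is block-additive for each outcome of its randomness. By (8) and (9),
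$$\mathbb E[y\,\psi(Y)]\ge\mathbb E[y\operatorname{sgn}G]-O(\delta).$$
By Lemma 3, $Y$ agrees with a random additive function $A_0$ except with probability $O(\tau\Lambda)=O(\delta)$. The function $A=A_0+Z/\lambda$ is additive and almost surely nowhere zero, and it satisfies the required inequality on average. Fix an outcome for which it does so. ∎

**Proof of Proposition 3.** If two objects have the same attributes and different labels, the invalidation cost is $2$. Otherwise, let $y(\omega)$ be the label of the objects with attributes $\omega$, or $0$ if there are none. We may assume that the source returns an object whenever one exists, since this only increases errors.

The functions $\theta\cdot F+b$ are exactly the additive functions. A small shift makes any function nowhere zero without increasing its error, and the error of a nowhere-zero $G$ is $(\mathbb E|y|-\mathbb E[y\operatorname{sgn}G])/2$. Apply Lemma 4 with $\delta$ a sufficiently small constant multiple of $\varepsilon$. We obtain $r=\varepsilon^{-O(1)}$ blocks for which every block-additive classifier has error at least $\varepsilon/2$.

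Consider the auxiliary feature set consisting of the indicators of the values of each block. For these features the source is a hidden-state source with $k=t=r$ and $h=(1,\dots,r)$. Proposition 1 gives $\varepsilon^{-O(1)}$ objects that no block-additive function separates. Additive functions are block-additive, so these objects form an invalidation set for $F$. ∎

### 5.3 Lower Bounds and Teaching Costs

**Proof of Proposition 4.** (a) Let $n$ be the largest power of two not exceeding $1/(48\varepsilon)$. For small $c_0$ we have $n\ge64t$. Put $N=tn$ and fix an irrational constant $0<c<1/216$.

Index the features by $\mathbb Z_N$. For each $u\in\mathbb Z_N$ and each integer $j$ with $0<|j|\le n/4$, let $\kappa_j=cj^2-j$, which is nonzero. Create an object with feature vector $(e_{u+j}-e_u)/\kappa_j$ and label $\operatorname{sgn}\kappa_j$. A classifier is correct on it exactly when
$$\theta_{u+j}-\theta_u+(cj^2-j)b>0.\tag{10}$$

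Divide $\mathbb Z_N$ into $t$ arcs of length $n$, each state emitting a uniform element of its arc. Let $h_1$ be uniform, and let $h_2-h_1$ be a uniform element of $\{-1,0,1\}$ taken modulo $t$. On the words $(u,u+j)$, return the corresponding object if there is one. Each object has probability at least $1/(3tn^2)$.

*Small sets are separable.* Set $b=1$ and view (10) as an edge from $u$ to $u+j$ with cost $\kappa_j$. A system of such difference constraints is feasible if every directed cycle has positive cost. A cycle with $l$ edges and $\sum j=qN$ has cost $c\sum j^2-qN$. This is positive if $q\le0$. If $q\ge1$, it is at least $cq^2N^2/l-qN$, which is positive for $l<cN$. The invalidation cost is therefore at least $cN=\Omega(t/\varepsilon)$.

*Every classifier makes many mistakes.* It remains to show that the number $M$ of mistakes is at least $N/16$, which gives error at least $1/(48n)\ge\varepsilon$.

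If $b\le0$, adding the two inequalities between $u$ and $u+1$ shows that one of them fails, so $M\ge N$. Otherwise scale so that $b=1$, and put $\phi(u)=u-\theta_u$ for $u\in\mathbb Z$. Then $\phi(u+N)=\phi(u)+N$. Call an ordered pair $(u,v)$ with $0<|u-v|\le n/4$ *broken* if $|\phi(u)-\phi(v)|\ge c(u-v)^2$. By (10), at most $2M$ broken pairs have $0\le u<N$.

Consider dyadic intervals $I$ of length at most $n/8$, and let $m(I)$ be the lower median of $\phi$ on $I$. Call $I$ *bad* if $|m(I)-m(I')|>4c|I|^2$ for some $I'$ that is a half of $I$ or an adjacent dyadic interval of equal length. Pairing the points of $I$ and $I'$ that lie beyond their respective medians gives at least $|I|^2/8$ broken pairs with first entry in $I$. If an interval of length $n/8$ is bad, then $M\ge n^2/1024\ge N/16$.

Otherwise, partition $\mathbb Z$ into maximal bad intervals and the remaining singletons. This partition has period $N$, and no proper ancestor of a piece is bad. Let $I,I'$ be neighboring pieces with $|I|\ge|I'|$. Pass from $I$ to its parent, then to the ancestor of $I'$ of the same length, and then down to $I'$. This gives
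$$|m(I)-m(I')|\le\big(16+16+\tfrac{64}3\big)c|I|^2\le54c|I|^2.$$
Summing over one period,
$$N\le108c\sum_I|I|^2\le108c(N+16M)<\tfrac12(N+16M).$$
Hence $M>N/16$.

(b) Let $N=\lfloor1/(e\sqrt\varepsilon)\rfloor$, which is at least $2$ for small $c_0$. Take independent bits indexed by $\mathbb Z_{2N}$, each equal to $1$ with probability $1/N$. The objects are $e_u+e_{u+1}$, with label $(-1)^u$.

The two classes have the same mean, so they are not separable. Every proper subset of the objects is linearly independent, and hence separable. The invalidation cost is therefore $2N$. Each object has probability $N^{-2}(1-1/N)^{2N-2}\ge(eN)^{-2}\ge\varepsilon$. ∎

**Proof of Proposition 5.** We follow the argument of Meek et al. (2016, Proposition 5). The teacher first labels an invalidation set for $F'$ of size at most $K$. Whenever a feature is required, the teacher adds the next one along a lattice path through $F'$ to $F$. The labeled set invalidates every subset of $F'$, and $F$ is never invalidated, so this phase ends with the feature set $F$.

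By the proof of their Lemma 1, there are at most $|F|+1$ objects whose positive and negative convex hulls contain a closest pair of points of the two class hulls of $X$. Every correctly labeled training set containing these objects has the same maximum-margin hyperplane as $X$. Labeling them completes the teaching. ∎
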